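# A CURSE OF DIMENSIONALITY FOR BOOTSTRAP RESAMPLING IN RAO–BLACKWELLIZED CHANGE-POINT FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how many particles are needed by the change-point filter that integrates out the segment parameters and applies bootstrap resampling at every step. The setting is the $d$-dimensional normal mean-shift model with $n$ observations, bounded means, known hyperparameters, and prior change probability $\lambda/n$. For a filter with $B$ particles we show that (a) if $B\to\infty$ and $B=o(n^{1+d/2})$, a jump of size $o(B^{-1/(d+2)})$ is missed by almost all particles, even when the exact posterior detects it, and (b) the worst-case predictive regret over signals with a fixed number of changes is $1+nB^{-2/(d+2)}$, up to powers of $\log n$. Worst-case efficiency therefore takes $n^{1+d/2}$ particles, up to logarithms, although a particle has only $n$ possible states. For $d\ge3$, stratified and residual resampling still need at least a constant multiple of $(n/\log n)^{d/2}$ particles.

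**Key words and phrases:** branching process in a varying environment, change-point model, coverage of credible intervals, minimax regret, particle filter, sequential Monte Carlo

## 1. Introduction and Background

Consider observations from the normal mean-shift model

$$y_t=\theta_t+\varepsilon_t\in\mathbb R^d,\qquad t=1,\dots,n,\tag{1.1}$$

where the $\varepsilon_t$ are independent $N(0,I)$ and $\theta_t$ is piecewise constant. In the Bayesian treatment, a change occurs at each $t\ge2$ independently with probability $p$, and each segment draws its mean from $\pi_0=N(0,I)$.

Dai and Tsang (2021) study an ARX-GARCH model of this kind. Their Algorithm 2 samples the change times with $B$ particles and resamples at every step. Their Theorem 2 asserts oracle efficiency under a Poisson limit for the change times, and its statement does not involve $B$. We ask how large $B$ must be for efficiency to hold uniformly over the signal. We treat the simplest case, namely (1.1) with $p=\lambda/n$ for a known constant $\lambda>0$.

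The segment means are integrated out exactly, so the state of a particle is just its most recent change time. This suggests that about $n$ particles should suffice in every dimension. We show that the correct number is about $n^{1+d/2}$.

### 1.1 Particle filters for change-point models

Chen and Lai (2007) developed this Rao–Blackwellized filter for ARX models. Chan and Lai (2013) proved central limit theorems for particle filters as $B\to\infty$ with $n$ fixed, using the mean-shift model as an example. Such theorems do not cover the Poisson limit, in which $p$ decreases with $n$.

Fearnhead and Clifford (2003) pointed out that duplicating discrete particles is wasteful and proposed resampling with unequal weights. Fearnhead and Liu (2007) applied this idea to the exact change-point filter, which stores at most $n$ weights. The results below quantify the loss from equal weights and show that it depends on the dimension of the parameter that was integrated out.

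### 1.2 Lower bounds on the number of particles

The familiar curse of dimensionality, analyzed by Bengtsson, Bickel and Li (2008), is a collapse of the importance weights in one update of a high-dimensional state. Chopin et al. (2022) study a different difficulty, the accumulation of resampling noise over many weakly informative updates. Recent lower bounds include those of Golowich et al. (2026), for sampling error over a long horizon, and Le Fay, Chopin and Vihola (2026), for normalizing constants. We know of no earlier result that identifies the exponent of the particle requirement for a change-point filter in the Poisson limit.

### 1.3 Regret and branching processes

We measure efficiency by cumulative predictive log loss. For piecewise stationary sources, Merhav (1993) showed that each unknown change time costs $\log n$ and each scalar segment parameter costs $\frac12\log n$. Willems (1996) and Shamir and Merhav (1999) constructed sequential mixtures for that problem. Gafni, Iyengar and Zeevi (2026) give related minimax bounds for tracking a mean. This benchmark is not new; our concern is the additional loss caused by resampling.

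The lower bound adapts the generating-function method for extinction in a varying environment (Agresti (1975)). The efficiency bound is a discrete analogue of Feller's (1951) criterion that enough immigration keeps a branching diffusion away from zero.

Section 2 defines the filter and states the theorems. Section 3 applies them to credible intervals and discusses their scope. The proofs are in Sections S1–S3.

## 2. Resolution and Regret of Resampling Filters

Throughout, $\theta_1,\dots,\theta_n$ are nonrandom, and probabilities refer to the noise and the Monte Carlo draws. The positive constants $C$ and $\delta$ may change from line to line. They depend only on $d$, $\lambda$, and the number of changes $K$.

### 2.1 The filter and its resampling noise

Let $\phi_\theta$ be the $N(\theta,I)$ density. If the most recent change up to time $t$ is at $c$, the posterior density $\pi_{c,t}$ of the current mean is $N(m_{c,t},I/a_{c,t})$, where

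$$a_{c,t}=t-c+2,\qquad m_{c,t}=a_{c,t}^{-1}\sum_{u=c}^ty_u .$$

Put $\pi_{t,t-1}=\pi_0$ and $f_{c,t}=\int\phi_\theta\,\pi_{c,t-1}(\theta)\,d\theta$. Predictive densities with time index $t$ are evaluated at $y_t$. Bayes' formula reads

$$f_{c,t}\,\pi_{c,t}(\theta)=\phi_\theta(y_t)\,\pi_{c,t-1}(\theta).\tag{2.1}$$

We call $c$ the *label* of a particle. A particle with label 1 represents a path with no change. For (1.1), Algorithm 2 of Dai and Tsang takes the following form.

---

**Algorithm 1** Change-point filter with bootstrap resampling

INPUT: $y_1,\dots,y_n$. At time 1, give all $B$ particles label 1. For $t=2,\dots,n$:

Step 1: Give a particle with label $c$ the weight $w=pf_{t,t}+(1-p)f_{c,t}$. Independently of the other particles, change its label to $t$ with probability $pf_{t,t}/w$.

Step 2: Draw $B$ particles independently from the resulting weighted sample.

OUTPUT: The proportions $x_t(c)$ of particles with label $c$ at time $t$.

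---

The particle approximation to the posterior of $\theta_t$ is $\hat\pi_t=\sum_cx_t(c)\pi_{c,t}$. The predictive densities are $\hat f_1=f_{1,1}$ and

$$\hat f_t=pf_{t,t}+(1-p)\sum_{c<t}x_{t-1}(c)f_{c,t}.$$

An exact update of $x_{t-1}$ would give

$$\bar x_t(t)=pf_{t,t}/\hat f_t,\qquad \bar x_t(c)=(1-p)x_{t-1}(c)f_{c,t}/\hat f_t\quad(c<t).\tag{2.2}$$

Let $\mathcal F_t$ be generated by the observations and draws up to time $t$. Write $E_t$ and $\mathrm{Var}_t$ for conditioning on $\mathcal F_{t-1}$ and all the observations, and write $x(g)=\sum_cx(c)g(c)$. Then, for every function $g$ of the label,

$$E_t\,x_t(g)=\bar x_t(g),\qquad \mathrm{Var}_t\,x_t(g)\le\frac2B\{\bar x_t(g^2)-\bar x_t(g)^2\}.\tag{2.3}$$

Indeed, Step 1 contributes variance $B^{-1}\bar x_t(t)\sum_{c<t}\bar x_t(c)\{g(t)-g(c)\}^2$, which is at most half of this bound. Step 2 contributes at most the other half, because variance is a concave function of the distribution.

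An *equal-weight filter* is any sequence of probability vectors $x_t$ with entries in $B^{-1}\mathbb Z$ that starts at label 1, is generated without using future observations, and satisfies (2.3). Using stratified or residual resampling in Step 2 gives an equal-weight filter. These schemes are unbiased, and their conditional variances do not exceed the multinomial one (Douc, Cappé and Moulines (2005)).

### 2.2 Changes that the particles miss

The following heuristic explains the exponent. After a jump of size $\Delta$, a new label needs about $k=\Delta^{-2}$ observations to gain an advantage. Until then it pays for learning $d$ parameters, so its Bayes factor at age $j$ is typically of order $j^{-d/2}$. Its copies behave like a branching process with this mean size. Such a process survives to age $k$ with probability of order

$$\Big(\sum_{j\le k}j^{d/2}\Big)^{-1}\asymp\Delta^{d+2}.$$

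Only about $Bpn=\lambda B$ particles ever receive a new label. Thus none of them should succeed when $B\Delta^{d+2}$ is small.

**Theorem 1.** *Let $p=\lambda/n$. For Algorithm 1, let $\nu=d+2$. For a general equal-weight filter, assume $d\ge3$ and let $\nu=d$. Suppose that $B\to\infty$, $B=o(n^{\nu/2})$, $\max_t|\theta_t|\le1$, and*

$$\max_{s,t}|\theta_s-\theta_t|=o(B^{-1/\nu}).$$

*Then $x_n(1)\to1$ in probability.*

### 2.3 The number of particles needed for efficiency

Fix $K\ge1$. Let $\Theta_K$ consist of the sequences with $\max_t|\theta_t|\le1$ and at most $K$ changes. Define the worst-case regret

$$R_n=\sup_{\Theta_K}E\sum_{t=1}^n\log\frac{\phi_{\theta_t}(y_t)}{\hat f_t},$$

and put $\gamma=K+(K+1)d/2$.

**Theorem 2.** *Let $p=\lambda/n$. For all sufficiently large $n$ and all $B\ge1$, Algorithm 1 satisfies*

$$\delta\big(\log n+nB^{-2/(d+2)}\big)\le R_n\le C(\log n)^8\big(1+nB^{-2/(d+2)}\big).$$

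*The upper bound holds for every equal-weight filter. If $d\ge3$, every equal-weight filter also satisfies $R_n\ge\delta nB^{-2/d}$.*

**Theorem 3.** *Let $p=\lambda/n$. If $B\ge Cn^{1+d/2}\log n$, every equal-weight filter has $R_n\le\gamma\log n+O(1)$. No sequential predictor has a smaller leading constant than $\gamma$.*

For Algorithm 1, regret of order $\log n$ therefore requires $B\ge\delta(n/\log n)^{1+d/2}$, while $B\ge Cn^{1+d/2}\log n$ gives the optimal leading constant.

## 3. An Example and Discussion

### 3.1 Coverage of credible intervals after one change

Let $n$ be even. Take $\theta_t=0$ for $t\le n/2$ and $\theta_t=(\Delta,0,\dots,0)^T$ afterwards, where $0<\Delta\le1$. An oracle that knows the change time uses $\pi_{n/2+1,n}$, and its equal-tailed intervals have asymptotically nominal coverage.

**Corollary 1.** *Run Algorithm 1 with $p=\lambda/n$, $B\to\infty$, and $B=o(n^{1+d/2})$.*

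*(a) Suppose that $\Delta B^{1/(d+2)}\to0$ and $n\Delta^2/\log n\to\infty$. Then the exact posterior probability of no change tends to zero in probability, whereas its particle estimate $x_n(1)$ tends to one. At every fixed level, the equal-tailed interval from $\hat\pi_n$ for the first coordinate of $\theta_n$ has coverage tending to zero.*

*(b) If $\Delta B^{1/(d+2)}/(\log n)^3\to\infty$, then $P\{x_n(1)=0\}\to1$.*

For example, with $B=n$ the resolution of the filter is $n^{-1/3}$ when $d=1$ and $n^{-1/5}$ when $d=3$, up to logarithms. The exact posterior detects every jump of larger order than $\sqrt{(\log n)/n}$.

### 3.2 Scope of the results

These are worst-case results. Under the prior, a jump smaller than $B^{-1/(d+2)}$ has probability of order $B^{-d/(d+2)}$. The theorems therefore do not refute efficiency statements for fixed jumps, or statements that hold with high prior probability. They limit how far such statements can be made uniform in the signal when Algorithm 1 does the computation.

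The bounds leave logarithmic gaps, and we do not claim that the exponent $d$ for general equal-weight filters is sharp. The lower bounds do not cover occasional resampling or schemes that retain unequal weights. We also do not treat GARCH dynamics or estimated hyperparameters; the obstruction is already present without them.

## Supplementary Material

### S1. Proof of Theorem 1

We use the following bound in S1 and S2. If $\mathsf W$ is a standard Brownian motion in $\mathbb R^d$, $0<\alpha<1$, and $A\ge2$, then

$$E\sup_{v_0\le v\le Av_0}\exp\Big\{\frac\alpha2\Big(\frac{|\mathsf W_v|}{\sqrt v}+1\Big)^2\Big\}\le C_\alpha\log A.\tag{S1.1}$$

To prove it, choose $\eta>0$ with $\alpha(1+\eta)^2<1$ and cover the range by $O(\log A)$ intervals $[u,(1+\eta)u]$. On each interval, apply Doob's $L^{1+\eta}$ inequality to the submartingale $\exp\{\alpha(|\mathsf W_v|/\sqrt u+1)^2/2\}$.

Define $N_1=1$ and $N_t=\prod_{u=2}^t\hat f_u/\{(1-p)f_{1,u}\}$.

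**Proposition S1.** *Take the filter and $\nu$ as in Theorem 1. Consider a sequence of problems, with integers $k\le n$ divisible by four, such that*

$$np=O(1),\qquad pk\to0,\qquad B=o(k^{\nu/2}),\qquad npk=o(B).$$

*If $|\theta_t|\le1$ and $|\theta_s-\theta_t|\le k^{-1/2}$ for all $s,t$, then $x_n(1)\to1$ and $N_n\to1$ in probability.*

Since $\nu>2$, Theorem 1 follows by letting $k/B^{2/\nu}$ tend to infinity sufficiently slowly.

**Proof.** The assumptions imply $k\to\infty$ and $p\to0$. Put $p'=p/(1-p)$.

*Step 1: Bayes factors.* For $2\le c\le t$, let $\Lambda_{c,t}=\prod_{u=c}^tf_{c,u}/f_{1,u}$. The samples $y_1,\dots,y_{c-1}$ and $y_c,\dots,y_t$ have sizes $n_1=c-1$ and $n_2=t-c+1$. Denote their means by $\bar y_1,\bar y_2$ and their pooled mean by $\bar y$. Put

$$j_{c,t}=\min(n_1,n_2),\qquad v=n_1^{-1}+n_2^{-1},\qquad Z_{c,t}=(\bar y_2-\bar y_1)/\sqrt v .$$

Gaussian integration gives

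$$\Lambda_{c,t}=\Big\{\frac{t+1}{(n_1+1)(n_2+1)}\Big\}^{d/2}e^{(|Z_{c,t}|^2-\Gamma)/2},\qquad \Gamma=\sum_{i=1}^2\frac{n_i|\bar y_i|^2}{n_i+1}-\frac{t|\bar y|^2}{t+1}.\tag{S1.2}$$

Because $t|\bar y|^2\le\sum_in_i|\bar y_i|^2$, we have $\Gamma\ge0$, and $\Gamma\ge|y_c|^2/6$ when $t=c$. In particular,

$$\Lambda_{c,t}\le(2/j_{c,t})^{d/2}e^{|Z_{c,t}|^2/2}.\tag{S1.3}$$

When $j_{c,t}\le k$, we have $1/k\le v\le2$ and $|EZ_{c,t}|\le1$. For fixed $c$, the centered process $Z_{c,t}-EZ_{c,t}$ has the law of $\mathsf W_v/\sqrt v$. We need three consequences.

First, let $\Xi_c=\max\{|Z_{c,t}|^2/2:j_{c,t}\le k\}$. By (S1.1),

$$Ee^{\alpha\Xi_c}\le C_\alpha\log k\qquad(0<\alpha<1).\tag{S1.4}$$

Second, corresponding coordinates of $Z_{c,c}$ and $y_c$ have unit variances and squared correlation at least $1/2$. In independent standard normal coordinates, the quadratic part of $|Z_{c,c}|^2-|y_c|^2/6$ therefore has largest eigenvalue at most $(5+\sqrt{37})/12<0.93$. The means are bounded, so

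$$E\Lambda_{c,c}^{1.05}\le C.\tag{S1.5}$$

Third, let $c\ge k+2$ and $k/4<i\le k/2$. The vectors $Z$ and $Z'$ corresponding to $n_2=i$ and $n_2=i+k/2$ have coordinatewise correlation at most $\sqrt{2/3}$. Thus $E\exp\{(|Z|^2+|Z'|^2)/4\}\le C$, and (S1.3) gives

$$E(\Lambda_{c,c+i-1}\Lambda_{c,c+i+k/2-1})^{1/2}\le Ck^{-d/2}.$$

Pairing terms in this way, and using the inequalities between the harmonic, geometric, and arithmetic means, we obtain

$$E\min_{c\le t<c+k}\Lambda_{c,t}\le Ck^{-d/2},\qquad E\Big(\sum_{t=c}^{c+k-1}\Lambda_{c,t}^{-1}\Big)^{-1}\le Ck^{-1-d/2}.\tag{S1.6}$$

*Step 2: Localization.* Put $W_{1,t}=N_tx_t(1)$. For $c\ge2$, put

$$W_{c,c-1}=N_{c-1},\qquad W_{c,t}=\frac{N_tx_t(c)}{p'\Lambda_{c,t}}\quad(t\ge c).$$

By (2.2) and (2.3), each $W_{c,\cdot}$ is a nonnegative martingale given the observations. Moreover,

$$N_t=W_{1,t-1}+O_t,\qquad O_t:=N_t\{1-\bar x_t(1)\}=p'\sum_{c=2}^tW_{c,t-1}\Lambda_{c,t}.$$

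Fix $z\ge1$, and choose $V$ with $npk=o(V)$ and $V=o(\min(B,n))$. Let $\sigma$ be the first $t\ge2$ at which one of the following fails, with $\sigma=n+1$ if none does:

- (i) $O_t\le z$;
- (ii) $\sum_{u=2}^tO_u\le V$;
- (iii) $|W_{1,t-1}-1|\le1/2$;
- (iv) $\bar x_t(c)=0$ whenever $j_{c,t}>k$.

These conditions are determined by $\mathcal F_{t-1}$ and $y_t$. For $t<\sigma$ we have $1/2\le N_t\le z+2$, and eventually $\sum_{t<\sigma}N_t\le2n$. We show that $\limsup P(\sigma\le n)\le C/z$.

By (2.3), $\mathrm{Var}_tW_{1,t}\le2W_{1,t-1}O_t/B$. These variances sum to at most $3V/B$ over $t<\sigma$. Doob's inequality gives

$$\max_{t<\sigma}|W_{1,t}-1|\to0\quad\text{in probability}.\tag{S1.7}$$

Hence (iii) fails at $\sigma$ with probability $o(1)$.

*Step 3: Extinction.* If (iv) fails at $\sigma$, then for some $c\ge k+2$ the event

$$H_c=\{x_{c+k-1}(c)>0,\ c+k-1<\sigma\}$$

occurs. For any equal-weight filter, an extinct label stays extinct, and $Bx_t(c)\le2Bp'\Lambda_{c,t}W_{c,t}$ for $t<\sigma$. Markov's inequality gives

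$$P(H_c\mid y)\le C_zBp\min_{c\le t<c+k}\Lambda_{c,t}.\tag{S1.8}$$

For Algorithm 1 there is a stronger bound. On $\{t<\sigma\}$ we have $\bar x_t(c)\le x_*:=z/(z+1/2)$. Given the proposals, $Bx_t(c)$ is binomial. Jensen's inequality and the convexity of $x\mapsto-\log(1-x)$ give

$$E_te^{-uBx_t(c)}\ge\{1-\bar x_t(c)(1-e^{-u})\}^B\ge e^{-B\bar x_t(c)\psi(u)},$$

where $\psi(u)=-x_*^{-1}\log\{1-x_*(1-e^{-u})\}$. This function is bounded, satisfies $\psi(u)<u$, and equals $u-(1-x_*)u^2/2+O(u^3)$ near zero. Hence $1/\psi(u)\ge1/u+\delta_z$ on $(0,\infty]$ for some $\delta_z>0$.

Write $W_{c,t}=h_tBx_t(c)$, where $h_t=N_t/(Bp'\Lambda_{c,t})$. Then $W_{c,t-1}=h_tB\bar x_t(c)$, and $h_t\ge(2Bp'\Lambda_{c,t})^{-1}$ on $\{t<\sigma\}$. Define functions of the observations by

$$\xi_{c+k-1}=\infty,\qquad \xi_{t-1}^{-1}=\xi_t^{-1}+\frac{\delta_z}{2Bp'\Lambda_{c,t}}.$$

The preceding inequalities show that $1\{t<\sigma\}(1-e^{-\xi_tW_{c,t}})$ is a supermartingale given the observations, with the convention $\infty\cdot0=0$. Its final value is the indicator of $H_c$. Therefore

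$$P(H_c\mid y)\le(z+2)\xi_{c-1}\le C_zBp\Big(\sum_{t=c}^{c+k-1}\Lambda_{c,t}^{-1}\Big)^{-1}.\tag{S1.9}$$

By (S1.6), (S1.8), and (S1.9), in both cases $\sum_cP(H_c)\le C_zBpnk^{-\nu/2}\to0$.

*Step 4: The mass of the remaining labels.* Let $\Lambda^*_{c,t}=\prod_{u=c}^tf_{c,u}/\phi_{\theta_u}(y_u)$. With $\max\emptyset=0$, put

$$\Lambda_c^\#=\max\{\Lambda_{c,t}:j_{c,t}\le k,\ \Lambda_{c,t}>2\Lambda^*_{c,t}\},\qquad Y_c=1\{c<\sigma\}\Lambda_c^\#\max_{t\ge c}W_{c,t}.$$

If $t\le\sigma$ and (iv) holds at $t$, then

$$O_t\le2p'\!\!\sum_{c:j_{c,t}\le k}\!\!1\{c\le\sigma\}W_{c,t-1}\Lambda^*_{c,t}+p'\!\!\sum_{c:j_{c,t}\le k}\!\!Y_c+p'(z+2)\Lambda_{t,t}.\tag{S1.10}$$

Call these terms $O_t^{(1)},O_t^{(2)},O_t^{(3)}$. Each sum has at most $2k$ terms.

Extend the first sum to all $2\le c\le t$. It becomes a nonnegative submartingale for the filtration generated by $(\mathcal F_{t-1},y_t)$, with mean at most $2n$. Hence $P(\max_tO_t^{(1)}>z/2)\le C/z$, with $C$ independent of $z$. Each summand has mean at most $z+2$, so $EO_t^{(1)}\le C_zpk$. By (S1.5), $EO_t^{(3)}\le C_zp$ and $\max_tO_t^{(3)}=o_P(1)$.

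To bound $Y_c$, first note that

$$\log\frac{\phi_{\theta_u}(y_u)}{f_{1,u}}\le\frac d{2u}+|\varepsilon_u||m_{1,u-1}-\theta_u|+\frac12|m_{1,u-1}-\theta_u|^2 .$$

Suppose $c>\sqrt k$. Outside an event whose probability decreases faster than every power of $k$, we have $|\varepsilon_u|\le k^{0.01}$ and $|m_{1,u-1}-\theta_u|\le k^{-0.24}$ for all $c\le u\le c+k^{1/5}$. These bounds imply $\Lambda_{c,t}\le2\Lambda^*_{c,t}$ for $t\le c+k^{1/5}$. By (S1.3), for every $c$,

$$\Lambda_c^\#\le C\kappa_ce^{\Xi_c},$$

where $\kappa_c\le1$ and, for $c>\sqrt k$, every fixed $L^q$ norm of $\kappa_c$ with $q<\infty$ is $O(k^{-1/10})$.

Next, on $\{c<\sigma\}$ the conditional probability that $x_c(c)>0$ is at most $B\bar x_c(c)\le C_zBp\Lambda_{c,c}$. Together with the maximal inequality, this gives

$$P\big(1\{c<\sigma\}\max_{t\ge c}W_{c,t}>w\mid y\big)\le C_z\min(1,\,w^{-1},\,Bp\Lambda_{c,c}).$$

Choose $\alpha<1$ with $(1-\alpha)(d+2)/2<\alpha/10$. Integrating the tail bound yields

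$$EY_c^\alpha\le C_z\min(1,Bp)^{1-\alpha}E\{(1+\Lambda_{c,c})^{1-\alpha}e^{\alpha\Xi_c}\kappa_c^\alpha\}.$$

There is an $\alpha'<1$ with $(1-\alpha)/1.05+\alpha/\alpha'<1$. By Hölder's inequality, (S1.4), and (S1.5), the last expectation is at most $C\log k$ for all $c$, and at most $Ck^{-\alpha/10}\log k$ for $c>\sqrt k$.

Since $u\mapsto u^\alpha$ is subadditive, for every nonrandom set $J$ of at most $2k$ labels,

$$E\Big(\sum_{c=2}^nY_c\Big)^\alpha\le C_zn^\alpha(Bpn)^{1-\alpha}k^{-\alpha/10}\log k=o(n^\alpha),$$

$$E\Big(\sum_{c\in J}Y_c\Big)^\alpha\le C_zk^{1-\alpha/10}\log k=o(k^\alpha).$$

Consequently $\max_tO_t^{(2)}=o_P(1)$, $O_n^{(2)}=o_P(pk)$, and

$$\sum_tO_t^{(2)}\le p'\Big(k\sum_cY_c+n\sum_{c\le k+1}Y_c\Big)=o_P(npk).$$

*Step 5: Conclusion.* The right side of (S1.10) sums over $t$ to $O_P(npk)=o_P(V)$. Its maximum exceeds $z$ with probability at most $C/z+o(1)$. With Steps 2 and 3, this proves $\limsup P(\sigma\le n)\le C/z$.

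On $\{\sigma>n\}$ we have $O_n=O_P(pk)=o_P(1)$. By (S1.7), both $N_n=W_{1,n-1}+O_n$ and $x_n(1)=W_{1,n}/N_n$ are $1+o_P(1)$ on that event. Let $z\to\infty$. ∎

### S2. Proofs of Theorems 2 and 3

#### S2.1 Proof of Theorem 3

Consider a segment that begins at $s+1$ and has mean $\theta$. For $t$ in this segment, put

$$M_{s,t}=\prod_{u=s+1}^t\frac{\hat f_u}{\phi_\theta(y_u)}.$$

Let $g_t(c)=\pi_{c,t}(\theta)1\{c>s\}$, which is at most $G=(n+1)^{d/2}$. Write $U_t=x_t(g_t)$, $\bar U_t=\bar x_t(g_t)$, and $\eta=p\pi_0(\theta)/(1-p)$, with $\bar x_1=x_1$. By (2.1)–(2.3),

$$M_{s,t+1}\bar U_{t+1}=(1-p)M_{s,t}(U_t+\eta),\qquad \mathrm{Var}_tU_t\le2G\bar U_t/B.$$

For $u\ge u_0$, where $0<u_0\le1$, we have $\log u\ge u-1-\{2+4\log(1/u_0)\}(u-1)^2$. This is checked separately for $u\ge1/2$ and $u<1/2$. Apply it to $u=(U_t+\eta)/(\bar U_t+\eta)$. With $A=2+4\log(1+G/\eta)$, it gives

$$E_t\log(U_t+\eta)\ge\log(\bar U_t+\eta)-\frac{2AG/B}{\bar U_t+\eta}\ge\log\bar U_t+\frac{\eta-2AG/B}{\bar U_t+\eta}.$$

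The assumption on $B$ makes the last fraction nonnegative. Thus, given the observations, $\log(M_{s,t}\bar U_t)-(t-s-1)\log(1-p)$ is a submartingale. At $t=s+1$ it equals $\log\{p\pi_0(\theta)\}$, or $\log\pi_0(\theta)$ if $s=0$.

Since $\bar U_t\le G$, the regret on the segment is at most $\log(1/p)+\log G+O(1)$. The term $\log(1/p)$ is absent for the first segment. Summing over segments proves the upper bound.

For completeness, we give the Gaussian version of Merhav's lower bound. Fix a small $\epsilon>0$. Place the $i$th change on a grid of spacing $\lceil n^\epsilon\rceil$ in $[(2i-1)n/(2K+1),\,2in/(2K+1)]$. Choose successive means alternately from two fixed separated balls inside the unit ball, on a grid of mesh $n^{\epsilon-1/2}$.

This gives $n^{\gamma-O(\epsilon)}$ signals whose pairwise squared distances are at least $\delta n^\epsilon$. Least squares therefore identifies the signal with probability tending to one. By Fano's inequality, the mutual information under the uniform prior is at least $\{\gamma-O(\epsilon)-o(1)\}\log n$. The average regret of any predictor is at least this mutual information. Let $\epsilon\to0$. ∎

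#### S2.2 Lower bounds in Theorem 2

We have just shown that $R_n\ge\delta\log n$. Put $r=B^{-2/\nu}$ and suppose that $R_n/(nr)\to0$ along some sequence. Then $nr\to\infty$.

Let $\omega\to\infty$ so slowly that $nr/\omega^3\to\infty$ and $R_n=o(nr/\omega^3)$. Choose $k\sim\omega/r$ divisible by four and an even $n'\sim n/\omega^2$. Since $rB\ge1$, Proposition S1 applies to the first $n'$ observations.

Take one jump of size $k^{-1/2}$ after time $n'/2$. The marginal likelihood $\prod_{t\le n'}f_{1,t}$ is at most the maximized likelihood for a constant mean. Since $N_{n'}\to1$ in probability,

$$D:=\sum_{t\le n'}\log\frac{\phi_{\theta_t}(y_t)}{\hat f_t}\ge\frac12\sum_{t\le n'}\big(|y_t-\bar y|^2-|\varepsilon_t|^2\big)-\log N_{n'}=\frac{n'}{8k}\{1+o_P(1)\},$$

where $\bar y$ is the mean of these observations. Because $Ee^{-D}=1$, the negative part of $D$ has mean at most one. Later observations contribute nonnegative regret. Hence $R_n\ge\delta nr/\omega^3-1$, a contradiction. ∎

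#### S2.3 Upper bound in Theorem 2

Put $L=\log n$ and $r=B^{-2/(d+2)}$. By Theorem 3, we may assume $B\le n^{d+2}$. Choose a constant $A$ so that the event

$$\Omega=\Big\{\Big|\sum_{u=s+1}^t\varepsilon_u\Big|\le A\sqrt{(t-s)L}\ \text{ for all }0\le s<t\le n\Big\}$$

has probability at least $1-n^{-4}$.

The first observation contributes $O(1)$ regret. It suffices to treat a later stretch with constant mean $\theta$, whose times we relabel $1,\dots,T$. Labels $c\le0$ are called *inherited*. For these labels, put

$$b_{c,t}=\frac{a_{c,0}}{a_{c,t}}(m_{c,0}-\theta),\qquad \beta_t=\max\{|b_{c,t}|^2:c\le0,\ x_t(c)>0\},$$

with $\max\emptyset=0$. The sequence $\beta_t$ is nonincreasing. On $\Omega$ we have $\beta_0\le CL$ and

$$|m_{c,t}-\theta-b_{c,t}|\le A\sqrt{L/t}\quad(c\le0),\qquad |m_{c,t}-\theta|^2\le CL/a_{c,t}\quad(c>0).\tag{S2.1}$$

Let $Q_{c,t}=a_{c,t}|m_{c,t}-\theta|^2/2$. For $c\le s\le t$, write $e=m_{c,s}-\theta$ and $\zeta=\sum_{u=s+1}^t\varepsilon_u$. Then

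$$\frac{\pi_{c,t}(\theta)}{\pi_{c,s}(\theta)}=\Big(\frac{a_{c,t}}{a_{c,s}}\Big)^{d/2}\exp(Q_{c,s}-Q_{c,t}),\tag{S2.2}$$

$$Q_{c,s}-Q_{c,t}=\frac{a_{c,s}}{a_{c,t}}\Big\{\frac{(t-s)|e|^2}2-e^T\zeta\Big\}-\frac{|\zeta|^2}{2a_{c,t}}.\tag{S2.3}$$

Also, $Q_s^*=\max_{0<c\le s}Q_{c,s}$ satisfies $E\exp(2Q_s^*/3)\le CL$ by (S1.1).

*Step 1: Two orthogonal martingales.* Fix $s$. Let $w_c\ge0$ be $\mathcal F_{\max(s,c-1)}$-measurable, and put

$$g_t(c)=w_c\pi_{c,t}(\theta),\qquad S_t=(1-p)^{s-t}M_{s,t}x_t(g_t).$$

By (2.1)–(2.3),

$$E_tS_t=S_{t-1}+J_t,\qquad J_t=p(1-p)^{s-t}M_{s,t-1}w_t\pi_0(\theta).$$

Whenever $g_t\le G$, we also have $\mathrm{Var}_tS_t\le CGB^{-1}M_{s,t}(S_{t-1}+J_t)$. The process $M_{s,t}$ is a mean-one $\mathcal F_t$-martingale, and its value is known before the draws at time $t$. Induction on $t$ therefore gives

$$E\{M_{s,t}(S_{t-1}+J_t)\mid\mathcal F_s\}=S_s+\sum_{u=s+1}^tE(M_{s,u-1}J_u\mid\mathcal F_s).\tag{S2.4}$$

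Now let a set of labels $\mathcal A$ and a number $G$ be $\mathcal F_s$-measurable, with $x_s(\mathcal A)\ge1/2$. Let $\mathcal E$ be the event that (S2.2) is at most $G$ for all $c\in\mathcal A$ and $s\le t\le s+k$. Then

$$P(\mathcal E,\ M_{s,s+k}<\delta/G\mid\mathcal F_s)\le CkG/B.\tag{S2.5}$$

To see this, take $w_c=1\{c\in\mathcal A\}/\pi_{c,s}(\theta)$ for $c\le s$, and $w_c=0$ otherwise. Then $J_t=0$ and $1/2\le S_s\le1$. Stop $S_t$ just before the bound $G$ first fails. By (S2.4), the stopped martingale has variance at most $CkG/B$. Chebyshev's inequality proves (S2.5), since $S_{s+k}\le CGM_{s,s+k}$ on $\mathcal E$.

*Step 2: Removal of inaccurate inherited labels.* We prove that

$$E\Big(1_\Omega\sum_{t=0}^T\beta_t\Big)\le CL^6(1+nr).\tag{S2.6}$$

Let $\rho_0=L^3r+1/n$, and fix $\rho=2^i\rho_0\le CL$ with $i\ge0$. Put $k=\lceil A_1L/\rho\rceil$, where $A_1$ is a large constant. Then $kr\le CL^{-2}$. Consider the times $s=k,3k,5k,\dots$ with $s+k\le T$. We claim that, on $\{\beta_{s-k}\le2\rho\}$,

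$$P\big(\{M_{s,s+k}\ge n^{-d-2}\}\cup\Omega^c\mid\mathcal F_{s-k}\big)\ge q:=\frac{\delta L^{-4}}{1+k^{d/2}/(Bp)}.\tag{S2.7}$$

Call the labels in $(s-k,s]$ young. Their values $Q_{c,s}$ are independent of $\mathcal F_{s-k}$. With probability at least $1/2$, all of them satisfy $\exp(Q_{c,s})\le CL^{3/2}$. Condition on $\mathcal F_s$ and suppose that this holds. There are two cases.

Suppose first that young labels carry at least half the mass. Apply (S2.5) to them with $G=CL^{3/2}k^{d/2}$. The event $\mathcal E$ is certain because $Q_{c,t}\ge0$. The failure probability is at most $CL^{3/2}(kr)^{1+d/2}=o(1)$, which gives (S2.7) in this case.

Otherwise, apply (S2.5) to the other labels present at time $s$. They have $a_{c,s}\ge k$, and (S2.1) gives $|m_{c,s}-\theta|^2\le C\rho$ on $\Omega$. By (S2.3), on $\Omega$ the ratio (S2.2) is bounded by a constant for $t-s\le k/L^2$. We may assume $P(\Omega^c\mid\mathcal F_s)\le1/4$, since otherwise there is nothing to prove. As $k/B=o(1)$, (S2.5) and Markov's inequality give

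$$P(\delta\le M_{s,t}\le4\mid\mathcal F_s)\ge1/4\qquad(0\le t-s\le k/L^2).$$

Use Step 1 again, now with $w_c=1\{c>s,\ M_{s,c-1}\le4\}$. Then $S_s=0$, $g_t\le Ck^{d/2}$, and $\sum_{t=s+1}^{s+k}J_t\le Cpk$. By the last display and (S2.4),

$$E(S_{s+k}\mid\mathcal F_s)\ge\frac{\delta pk}{L^2},\qquad E(S_{s+k}^2\mid\mathcal F_s)\le C(pk)^2\Big(1+\frac{k^{d/2}}{Bp}\Big).$$

The Paley–Zygmund inequality and $S_{s+k}\le Ck^{d/2}M_{s,s+k}$ complete the proof of (S2.7).

Next consider an inherited label with $|b_{c,s+k}|^2>\rho$. On $\Omega$, for large $A_1$, the quantities in (S2.3) with $t=s+k$ satisfy $|e|\ge\sqrt\rho/2$, $|\zeta|\le k|e|/4$, and $a_{c,s}/a_{c,t}\ge1/2$. Hence

$$\frac{\pi_{c,s}(\theta)}{\pi_{c,s+k}(\theta)}\le\exp(-k\rho/32+A^2L/2)\le n^{-2d-8}.$$

Given $\mathcal F_s$ and the observations, the mean of $M_{s,s+k}x_{s+k}(c)$ is at most $x_s(c)$ times this ratio. A surviving label has mass at least $1/B\ge n^{-d-2}$. Summing over these labels and applying Markov's inequality gives

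$$P(\Omega,\ M_{s,s+k}\ge n^{-d-2},\ \beta_{s+k}>\rho)\le n^{-4}.$$

Combining this with (S2.7), we obtain

$$qP(\rho<\beta_{s-k}\le2\rho)\le P(\beta_{s-k}>\rho\ge\beta_{s+k})+2n^{-4}.$$

The events on the right are disjoint as $s$ varies. Since $\beta_t$ is monotone, the expected time it spends in $(\rho,2\rho]$ is at most $Ck/q$. This level therefore contributes at most

$$C\rho k/q\le CL^5\{1+k^{d/2}/(Bp)\}\le CL^5(1+nr)$$

to (S2.6), where we used $k\le1/r$. There are $O(L)$ levels, and values $\beta_t\le\rho_0$ contribute at most $(n+1)\rho_0$. This proves (S2.6).

*Step 3: Summing the loss.* Consider the dyadic blocks $(s,\min(s+k,T)]$, where $k<2T$ is a power of two and $s$ is a multiple of $k$. Call a block *bad* if the product of $\hat f_t/\phi_\theta(y_t)$ over it is less than $n^{-A_2}$, where $A_2$ is a large constant.

On $\Omega$ no singleton is bad, because $\hat f_t\ge pf_{t,t}$. Start from $(0,T]$ and split bad blocks until none remains. This shows that, on $\Omega$,

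$$-\log M_{0,T}\le A_2L\,(1+2\,\#\{\text{bad blocks}\}).\tag{S2.8}$$

There are $O(L^3)$ blocks with $s<kL^2$. By monotonicity, the number of other blocks with $kL\beta_s>1$ is at most

$$\sum_kk^{-1}\sum_t1\{kL\beta_t>1\}\le2L\sum_t\beta_t .$$

For each remaining block, (S2.1)–(S2.3) show that, on $\Omega$, the ratio (S2.2) is at most $G=Ck^{d/2}\exp(Q_s^*)$ for every label present at time $s$. Also $\delta/G\ge n^{-A_2}$ on $\Omega$. By (S2.5), the probability that $\Omega$ holds and the block is of this kind and bad is at most

$$E\min\{1,Ck^{1+d/2}\exp(Q_s^*)/B\}\le Ckr\,E\exp\{2Q_s^*/(d+2)\}\le CkrL.$$

These probabilities sum to at most $CL^2nr$. Now (S2.6) and (S2.8) give

$$E(-1_\Omega\log M_{0,T})\le CL^8(1+nr).$$

Finally, $-\log M_{0,T}\le\sum_t(CL+|y_t|^2)$ always holds. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1)$. Summing over at most $K+1$ stretches completes the proof. ∎

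### S3. Proof of Corollary 1

For (a), the exact posterior odds of a single change at $n/2+1$ against no change are $p\Lambda_{n/2+1,n}/(1-p)$. By (S1.2), their logarithm is $n\Delta^2\{1+o_P(1)\}/8-O(\log n)$, which tends to infinity.

Theorem 1 gives $x_n(1)\to1$, so the total variation distance between $\hat\pi_n$ and $\pi_{1,n}$ tends to zero in probability. Both endpoints of the equal-tailed interval are therefore $\Delta/2+O_P(n^{-1/2})$. The interval misses $\Delta$ with probability tending to one.

For (b), apply (S2.6) to the second half of the sample, for which the original label 1 is inherited. The assumptions imply $nr\to\infty$ and $\sqrt n\Delta\to\infty$. With probability tending to one, this label has $|b_{c,t}|\ge\Delta/3$ throughout the stretch. If it survives to time $n$, then $\sum_t\beta_t\ge n\Delta^2/18$. Markov's inequality gives

$$P\{x_n(1)>0\}\le\frac{CL^6(1+nr)}{n\Delta^2}+o(1)\to0.\qquad∎$$
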